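# The Number of Phase Transitions in Information-Theoretic Tree Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many distinct abstractions Q-tree search can return as its trade-off parameter is varied. Equivalently, we count the tree phase transitions, which are the breakpoints of the dual function of the hard-constrained information-bottleneck tree problem. We consider quadtrees on grids with $n$ cells and a uniform prior, and we find the worst case up to absolute constant factors. For binary occupancy grids, the maximum number of phase transitions is $\Theta(n/\log^3 n)$. If every cell carries one of $K\ge2$ labels, it is $\Theta(n\min\{\log K,\log n/\log\log n\}/\log^3 n)$. We also obtain the exact order when occupancy probabilities are multiples of $1/g$, uniformly in $g$. In particular, allowing the value $1/2$ multiplies the binary answer by $\log\log n$, and linearly many transitions are possible exactly when $\log g=\Omega(\log n)$. The proofs combine the structure of the Q-function with the prime factorizations of the integers that occur in empirical entropies.

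## 1. Introduction

An agent with limited resources must decide how much of its environment to represent. The information-bottleneck (IB) principle [3] expresses this decision as a trade-off between compression and relevance. Larsson, Maity and Tsiotras [2] applied the principle to multi-resolution quadtrees and introduced Q-tree search, which returns an optimal tree for each value of a trade-off parameter $\beta$. Recent work applies the framework to occupancy grids built from sensor data [4].

The returned tree changes at finitely many values of $\beta$, called *tree phase transitions*. In [1], the same authors show that these values govern the dual of the problem in which relevance is imposed as a hard constraint, and they propose an algorithm that lists them. The length of this list measures how many alternatives the parameter $\beta$ offers to the agent. However, [1] does not ask how long the list can be.

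The classical theory of tree pruning [5], [6] shows that the optimal trees are nested, so there is at most one transition per interior node. This linear bound is also used in recent work on tuning pruning parameters [7]. For a finite alphabet, counting distinct subtrees, as in tree compaction [8], improves it to $O(n/\log n)$. We know of no better bound. Phase transitions of the IB problem without a tree constraint have been studied by other methods [9]. The closest arithmetic work is that of Moon and Rosenberg [10] on the number of values taken by the empirical entropy of a sample, for which partitions into primes give a lower bound.

The contributions of this paper are as follows; all assume a uniform prior. First, we determine the order of the maximum number of phase transitions for maps with $K$ labels, uniformly in $K$. For binary maps the answer is $n/\log^3 n$. Second, we determine the order for probabilistic occupancy grids at every level of uniform quantization. Our proofs adapt three classical tools: the iteration behind the John–Nirenberg inequality [11], Rankin's generating-function bound, and an argument of Erdős on consecutive integers [12].

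## 2. Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp f'$ means $cf'\le f\le Cf'$. We write $H$ for entropy, $h$ for binary entropy and $D$ for the Kullback–Leibler divergence. For Bernoulli parameters [13],

$$
2(p-q)^2\le D(p\|q)\le \frac{(p-q)^2}{q(1-q)},\qquad p\ln\frac1p\le h(p)\le p\ln\frac ep. \tag{1}
$$

We also use the estimates of Chebyshev and Mertens for primes [14]. For $x\ge2$,

$$
\pi(x)\le \frac{Cx}{\ln x},\qquad \sum_{p\le x}\ln p\le Cx,\qquad \sum_{p\le x}\frac{\ln p}{p}\ge \ln x-C. \tag{2}
$$

The environment is a $2^\ell\times2^\ell$ grid with $n=4^\ell$ cells, and the source $X$ is a uniformly distributed cell. A *map* assigns to each cell $x$ a distribution $\rho_x=p(\cdot|x)$ of the relevant variable $Y$. A node $t$ of the quadtree is a dyadic square. Its *size* $|t|$ is its number of cells, and $\rho_t$ is the average of $\rho_x$ over $t$.

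For a tree $S$ rooted at $t$, in which each node has zero or four children, define

$$
A(S)=\sum_{v\in\mathcal N_{\rm int}(S)}|v|=\sum_{v\in\mathcal N_{\rm leaf}(S)}|v|\log_4\frac{|t|}{|v|},
$$

$$
B(S)=\sum_{v\in\mathcal N_{\rm leaf}(S)}|v|D(\rho_v\|\rho_t)=|t|H(\rho_t)-\sum_{v\in\mathcal N_{\rm leaf}(S)}|v|H(\rho_v).
$$

Both quantities are additive when a tree is grafted at a leaf. Let $R(t)$ be the value of $B$ on the complete tree below $t$. For every distribution $\sigma$,

$$
B(S)\le R(t)\le\sum_{x\in t}D(\rho_x\|\sigma), \tag{3}
$$

and $R(t)\le|t|\ln K$ when $Y$ has at most $K$ values.

## 3. Problem Formulation

A tree $\mathcal T$ rooted at the whole grid defines an encoder $T$. Its information values are $I_X(\mathcal T)=I(T;X)=A(\mathcal T)\ln4/n$ and $I_Y(\mathcal T)=I(T;Y)=B(\mathcal T)/n$. With $\lambda=\beta/\ln4$, minimizing $I_X-\beta I_Y$ is therefore the same as minimizing $A-\lambda B$.

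The rescaled Q-function of [1], [2] is $Q(t;\lambda)=\min_S\{A(S)-\lambda B(S)\}$, where $S$ ranges over trees rooted at $t$. It vanishes on cells, and otherwise satisfies

$$
Q(t;\lambda)=\min\Big\{0,\ |t|-\lambda\Delta(t)+\sum_{t'\in\mathcal C(t)}Q(t';\lambda)\Big\}. \tag{4}
$$

Here $\mathcal C(t)$ is the set of children of $t$, and $\Delta(t)$ is the value of $B$ when only $t$ is expanded. The *critical value* of $t$ is

$$
\lambda(t)=\min\{A(S)/B(S):B(S)>0\}, \tag{5}
$$

with $\min\varnothing=\infty$. Thus $Q(t;\lambda)<0$ exactly when $\lambda>\lambda(t)$.

Q-tree search expands, from the top down, the nodes with negative Q-value. We denote its output by $\mathcal T_\lambda$. A node is interior in $\mathcal T_\lambda$ exactly when $\lambda$ exceeds its own critical value and those of all its ancestors.

**Definition 3.1.** A node $t$ is *exposed* if $\lambda(t)$ is finite and strictly larger than the critical value of every proper ancestor of $t$.

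It follows that the tree phase transitions of [1], rescaled, are the distinct critical values of the exposed nodes. If there are $N$ of them, Q-tree search returns exactly $N+1$ distinct trees.

We consider two classes of maps.

- In a *$K$-label map*, $Y$ has $K$ values and each $\rho_x$ is a point mass. The case $K=2$ is a binary occupancy grid.
- In a *$g$-level map*, $Y$ is binary and each *intensity* $p(1|x)$ lies in $\{0,1/g,\dots,1\}$. The case $g=1$ is again a binary occupancy grid.

Our objective is to determine the maximum numbers of phase transitions, $N_{\rm lab}(\ell,K)$ and $N_{\rm lev}(\ell,g)$, over these classes.

## 4. The Number of Tree Phase Transitions

**Theorem 4.1.** *Under the uniform prior, for all $\ell\ge2$ and $K\ge2$,*

$$
N_{\rm lab}(\ell,K)\asymp\frac{n}{\ell^3}\min\Big\{\ln K,\ \frac{\ell}{\ln\ell}\Big\}.
$$

For the second class, put

$$
\gamma=g\sqrt{\frac{\ln\ell}{\ell}},\qquad \kappa=\min\{\gamma,\gamma^2\},\qquad L=\ln\Big(1+\frac\kappa\ell\Big).
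$$

**Theorem 4.2.** *Under the uniform prior, for all $\ell\ge2$ and $g\ge2$,*

$$
N_{\rm lev}(\ell,g)\asymp n\min\{1,\ L/\ell\}.
$$

Note that $\kappa\ge1/\ell$, and hence $L\ge1/(2\ell^2)$. For bounded $\ell$, both sides of each theorem lie between positive constants. We therefore assume from now on that $\ell$ exceeds a large absolute constant.

The exponent three has the following informal explanation. A constant fraction of a binary map can be resolved to fine scales only when $\lambda$ is at least of order $\ell$. A small node that remains unexpanded at such a value has only a fraction $O(1/\ell)$ of minority cells. If it has $s$ cells, its critical value depends essentially on a partition of $O(s/\ell)$ minority cells among leaves, which allows $\exp(O(\sqrt{s/\ell}))$ values. Such nodes can all have different critical values only when $s$ is at least of order $\ell^3$.

## 5. Upper Bounds

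### *A. Two consequences of optimality*

**Lemma 5.1.** *Suppose that $Y$ has at most $K$ values. Then $\lambda(t)\ge1/\ln K$ for every node. Suppose also that $|t|\le\ell^3$, that $0<\Lambda\le\lambda(t)<\infty$, and that $S$ attains (5). Then*

$$
R(v)\le\eta|v|,\qquad \eta=3\ln\ell/\Lambda,
$$

*for $v=t$ and for every leaf $v$ of $S$.*

*Proof.* A nontrivial tree has $A\ge|t|$ and $B\le|t|\ln K$, which gives the first claim. Each leaf $v$ of $S$ has $\lambda(v)\ge\lambda(t)$, since otherwise grafting at $v$ would lower the ratio in (5). Finally, the complete tree below $v$ shows that $R(v)\le|v|\log_4|v|/\lambda(v)$. ∎

**Lemma 5.2.** *Suppose that $Y$ has at most $K$ values, and let $\lambda=\ell/(j\ln K)$ with $1\le j\le\ell$. At every depth of at least $\ell/2+2$, the interior nodes of $\mathcal T_\lambda$ cover at most $4ne^{-j/4}$ cells.*

*Proof.* Let $m_d$ be the number of cells covered by interior nodes at depth $d$. Put $\Sigma_d=\sum_{r\ge d}m_r$ and $\xi=\ell/j$.

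The part $S$ of $\mathcal T_\lambda$ below an interior node $t$ attains $Q(t;\lambda)<0$, so $A(S)<\lambda B(S)\le\xi|t|$. Summing at depth $d$ gives $\Sigma_d\le\xi m_d$. Hence $\Sigma_{d+1}\le(1-1/\xi)\Sigma_d$, and so $\Sigma_d\le\xi ne^{-d/\xi}$.

Since $m_d$ is nonincreasing, $m_{2d}\le\Sigma_d/d$. Now take $d=\lceil\ell/4\rceil$. ∎

### *B. Counting the critical values of small nodes*

The next two lemmas hold with an absolute constant $c_0>0$. Each counts values over all maps of the stated class simultaneously.

**Lemma 5.3.** *Let $0<\Lambda\le2\ell$. In label maps with any number of labels, the nodes of size at most $c_0\ell^2\max\{\Lambda,\ln\ell\}$ have at most $2^\ell$ distinct critical values in $[\Lambda,\infty)$.*

*Proof.* See Appendix A. ∎

**Lemma 5.4.** *Let $g\ge2$ and $i\ge1$. In $g$-level maps, the nodes of size at most $c_0\ell/(iL)$ have at most $(g+1)2^{\ell/3}$ distinct critical values in $[\ell/i,\infty)$.*

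*Proof.* See Appendix B. ∎

*Proof of the upper bounds in Theorems 4.1 and 4.2.* For $K$-label maps, put $s_0=c_0\ell^2\max\{\ell/\ln K,\ln\ell\}$. For $g$-level maps, put $K=2$ and $s_0=c_0\ell/L$. In the latter case we may assume $g\le2^{\ell/2}$, since otherwise $L\ge c\ell$ and the trivial bound $n$ suffices.

Let $\Lambda_i=\ell/(i\ln K)$. The *class* of an exposed node $t$ is the least $i\ge1$ with $\lambda(t)\ge\Lambda_i$. By Lemma 5.1, the class is at most $\ell$.

By Lemmas 5.3 and 5.4, the nodes of class $i$ and size at most $s_0/i$ contribute at most $2^\ell$ values. Moreover, there are only $O(2^\ell)$ nodes of depth less than $\ell/2+2$.

Consider the remaining nodes of class $i$. If $i\ge2$, they are interior nodes of $\mathcal T_{\Lambda_{i-1}}$. By Lemma 5.2, they cover at most $4ne^{-(i-1)/4}$ cells at each depth, and this holds trivially for $i=1$. Their sizes are powers of four exceeding $s_0/i$, so there are at most $Cie^{-i/4}n/s_0$ of them.

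Summing over $i$ gives at most $C(n/s_0+\ell2^\ell)$ transitions. Since $s_0\le C\ell^3$, this is at most $Cn/s_0$. Together with the trivial bound $n$, this proves both upper bounds. ∎

## 6. Lower Bounds

We construct many small nodes, called *blocks*, with distinct critical values. We first show how to expose all of them in one map.

### *A. Exposing the blocks*

**Lemma 6.1.** *Let $q\ge0$ be an integer. Suppose we are given $n/(2s)$ blocks of a common size $s\le n/4$, with binary $Y$ and with distinct finite critical values of at least $3\max\{1,\ell/(q+1)\}$. Then these blocks, after relabeling, can be completed by constant deterministic nodes to a map in which $Y$ has $2\cdot4^q$ values and there are at least $n/(2s)$ phase transitions.*

*Proof.* Divide the labels into $4^q$ pairs. Assign the pairs cyclically, in depth-first order, to the nodes of size $4s$. In each such node, two children are blocks written with its pair. The other two children are constant, one for each label of the pair.

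Let $t$ be a node of size $4^{r+1}s$, and let $S$ expand $t$ down to size $s$. Then $A(S)=(r+1)|t|$. Put $r'=\min\{r,q\}$. The two labels of a pair used in $t$ have frequencies with sum $4^{-r'}$, and hence with product at most $4^{-2r'-1}$. The constant leaves alone therefore give

$$
B(S)\ge\tfrac14|t|(2r'+1)\ln4>\tfrac13|t|(r'+1).
$$

Thus $\lambda(t)<3\max\{1,\ell/(q+1)\}$, and every block is exposed. ∎

### *B. Encoding a multiset in a critical value*

For the rest of this section $Y$ is binary, and we identify distributions with intensities. We allow $g=1$.

Fix a power of four $u$ and put $U=gu$. Fix integers $1\le w\le a\le U/2$, and put $\sigma=a/U$. A *tile* is a node of size $u$. For $1\le j\le w$, a *packet of index $j$* is a node whose four children are the following tiles:

- a constant tile;
- a *driver*, which is constant on one subnode (possibly the whole tile) and constant on the rest;
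- two *data tiles*, with mean intensities $\sigma+j/U$ and $\sigma-j/U$.

The first two tiles do not depend on $j$. Let $G$ be the value of $R$ on a packet whose data tiles have been replaced by tiles of constant intensity $\sigma$. Define

$$
\phi(j)=u\,[\,2h(\sigma)-h(\sigma+j/U)-h(\sigma-j/U)\,]\ge0.
$$

**Lemma 6.2.** *Let $m=4^d$ with $d\ge1$, and let $\Lambda>0$. Assume that*

1. *$du/(16\Lambda)\le G\le du/\Lambda$;*
2. *$\phi(j)\le du/(48\Lambda)$ for all $j$;*
3. *every data tile has critical value at least $192\Lambda$.*

*Then packets of any indices $j_1,\dots,j_m$ can be arranged into a block $t$ of size $4mu$ with $3\Lambda\le\lambda(t)<\infty$, in such a way that $\lambda(t)$ determines $\sum_i\phi(j_i)$.*

*Proof.* See Appendix C. ∎

Condition 3 is met by spreading out the minority cells of a data tile.

**Lemma 6.3.** *Let $1\le k\le u/2$. One can arrange $k$ cells of one intensity and $u-k$ cells of another into a tile $v$ with $\lambda(v)\ge cu\ln(ek)/R(v)$.*

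*Proof.* See Appendix D. ∎

It remains to make the sums $\sum_i\phi(j_i)$ distinct. Put $a'=U-a$.

**Lemma 6.4.** *If $w$ and $a'/w$ exceed an absolute constant, there is a set $J\subseteq\{1,\dots,w\}$ with*

$$
|J|\ge\frac w8\min\Big\{1,\frac{\ln(a'/w)}{\ln w}\Big\}
$$

*such that distinct multisets of $m$ elements of $J$ have distinct sums $\sum_i\phi(j_i)$.*

*Proof.* See Appendix E. ∎

There are $\binom{|J|+m-1}{m}\ge(|J|/m)^m$ such multisets. Suitable parameters now give the required families.

**Proposition 6.5.**

*(i) If $\ln\ell\le\Lambda\le\ell$, there are $4^\ell$ binary blocks of a common size at most $C\ell^2\Lambda$ whose critical values are distinct, finite and at least $3\Lambda$.*

*(ii) If $g\ge2$, there are $4^\ell$ blocks with $g$-level intensities and a common size at most $C\max\{1,\ell/L\}$ whose critical values are distinct, finite and at least $3\ell$.*

*Proof.* See Appendix F. ∎

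*Proof of the lower bounds in Theorems 4.1 and 4.2.* For Theorem 4.1, take the largest $q$ with $2\cdot4^q\le K$, so that $\ln K\le3(q+1)$. Apply Proposition 6.5(i) with $\Lambda=\max\{\ell/(q+1),\ln\ell\}$, followed by Lemma 6.1. This gives at least $cn/(\ell^2\Lambda)$ transitions, as required.

For Theorem 4.2, apply Proposition 6.5(ii), followed by Lemma 6.1 with $q=0$. In both cases the block size is $O(\ell^3)$, which is less than $n/4$. ∎

## 7. Examples & Discussion

The two theorems give the following orders, where $\ell=\log_4n$.

| Cell contents | Maximum number of transitions |
|---|---|
| free or occupied, or any fixed number of labels | $n/\ell^3$ |
| arbitrarily many labels | $n/(\ell^2\ln\ell)$ |
| $2\le g\le\sqrt{\ell/\ln\ell}$ | $ng^2\ln\ell/\ell^3$ |
| $\sqrt{\ell/\ln\ell}\le g\le\ell^{3/2}/\sqrt{\ln\ell}$ | $ng\sqrt{\ln\ell}/\ell^{5/2}$ |
| $\ell^2\le g\le n$ | $n\ln g/\ell$ |
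| $g\ge n$ | $n$ |

The case $g=2$ describes a grid whose cells are free, occupied or unknown. Its worst case exceeds that of a binary grid by a factor of order $\log\log n$. The bound obtained by counting distinct subtrees, $O(n\min\{1,\ln(g+1)/\ell\})$, is tight for $g\ge\ell^2$. For binary grids it is too large by a factor of order $\ell^2$.

These results concern the worst case, and we have not optimized the constants, which are large. They count critical values as distinct however close they are. They do not predict the number of transitions in a particular map of practical size, and they do not cover nonuniform priors.

## 8. Conclusions

We have determined, under a uniform prior, the order of the largest number of abstractions that Q-tree search can return on label maps and on quantized occupancy grids. The count is controlled by the size at which sufficiently many nodes can have different critical values while remaining exposed. For binary grids this size is of order $\log^3n$, which gives $\Theta(n/\log^3n)$ tree phase transitions.

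## Appendix A. Proof of Lemma 5.3

We begin with a form of Rankin's bound. Suppose that *types* carry weights of at least one, and that $F(W)$ types have weight at most $W$. For any $\theta>0$, the logarithm of the number of multisets of total weight at most $Z$ is at most

$$
\theta Z+\int_1^\infty F(W)e^{-\theta W/2}\,\frac{dW}{W}. \tag{6}
$$

Indeed, their number is at most $e^{\theta Z}\prod(1-e^{-\theta w})^{-1}$, where the product runs over the weights $w$ of the types. Now use $-\ln(1-e^{-\theta w})=\int_w^\infty\theta(e^{\theta W}-1)^{-1}dW$ and $z/(e^z-1)\le e^{-z/2}$.

Let $M$ be a large constant. Put $\Lambda'=\max\{\Lambda,\ln\ell\}$ and $s=\ell^2\Lambda'/M^2\le\ell^3$. Consider a node $t$ with $|t|\le s$ and $\Lambda\le\lambda(t)<\infty$, and let $S$ attain (5).

Write $k_{v,y}$ for the number of cells of $v$ with label $y$. For a family $\mathcal V$ of nodes, put $\Pi(\mathcal V)=\prod_{v\in\mathcal V}\prod_yk_{v,y}^{k_{v,y}}$, with $0^0=1$. Then

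$$
B(S)=A(S)\ln4+\ln\Pi(\mathcal N_{\rm leaf}(S))-\ln\Pi(\{t\}).
$$

The integer $A(S)$ is at most $\ell^4$. In a label map, $R(v)=|v|H(\rho_v)$. By Lemma 5.1, it therefore suffices to prove the following claim and then take $M$ large.

*Claim.* Over all families of total size at most $s$ whose members satisfy $H(\rho_v)\le\eta=3\ln\ell/\Lambda$, the integer $\Pi(\mathcal V)$ takes at most $\exp(C\ell/M+o(\ell))$ values.

*Small primes.* Each prime has exponent at most $\ell^4$ in $\Pi(\mathcal V)$. The exponents of the primes up to $\sqrt\ell$ can thus be specified in $e^{o(\ell)}$ ways. Call the other primes *large*.

A positive integer $k\le\ell^3$ has at most six large prime factors, counted with multiplicity. For each such factor $p$, record $k/p$ copies of $p$, each standing for $p^p$. This encodes the large-prime part of $k^k$ by a multiset of large primes with sum at most $6k$.

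*Major and minor counts.* If $\eta\ge\ln2$, put $\mu=1$ and call all counts $k_{v,y}$ *minor*.

Otherwise, define $\mu\in(0,1/2)$ by $h(\mu)=\eta$. The most frequent label of $v$ has frequency at least $e^{-\eta}>1/2$. The binary entropy of this frequency is at most $\eta$, so the frequency is at least $1-\mu$. Call its count *major* and the other counts minor. In this case $\Lambda'=\Lambda$, and (1) gives

$$
\mu\ge1/\Lambda,\qquad \mu\ln(e/\mu)\le C\ln\ell/\Lambda. \tag{7}
$$

In both cases, the minor counts sum to at most $\mu s\le C\ell^2\ln\ell/M^2$. Encode them by large primes, each weighted by its value. By (2), $F(W)\le CW/\ln\ell$. With $\theta=M/(\ell\ln\ell)$, the bound (6) is at most $C\ell/M$.

*Encoding the major counts.* Put $\theta=M/(\ell\Lambda)$ and $P=\mu/\theta$. By (7), $P\ge\ell/M>\sqrt\ell$. If a major count has a prime factor greater than $P$, record the count itself. Otherwise, encode it by large primes as above. With each type weighted by its value, the total weight is at most $6s$.

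A count recorded as itself lies in $[(1-\mu)u,u]$ for some power of four $u$. If $\mu u<1$, this interval contains only the integer $u$, which does not qualify. Otherwise it contains $w$ integers, where $\mu u<w\le2\mu u$.

Put $P'=\min\{P,w\}$. The logarithm of the product of these $w$ integers is at most $w\ln u$. By (2), the primes up to $P'$ contribute at least

$$
\sum_{p\le P'}(w/p-1)\ln p\ge w(\ln P'-C).
$$

Since $u/P'\le\max\{1,\theta u\}/\mu$, the number of integers in the interval with a prime factor greater than $P$ is at most

$$
\frac{w(\ln(u/P')+C)}{\ln P}\le\frac{C\mu u\,(\ln(e/\mu)+\theta u)}{\ln\ell}.
$$

Summing over $u\le2W$ and adding the large primes up to $P$, we obtain

$$
F(W)\le\frac{C}{\ln\ell}\Big[\min\{W,P\}+\mu W\big(\ln(e/\mu)+\theta W\big)\Big].
$$

Because $\theta P=\mu$, the integral in (6) is at most $C\mu\ln(e/\mu)/(\theta\ln\ell)$. By (7), this is at most $C\ell/M$. Also $6s\theta=6\ell/M$.

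The exponents of the small primes and the two multisets together determine $\Pi(\mathcal V)$. This proves the claim. ∎

## Appendix B. Proof of Lemma 5.4

Let $M$ be a large constant and put $s=\ell/(M^2iL)\le\ell^3$. Consider a node $t$ with $|t|\le s$ and $\ell/i\le\lambda(t)<\infty$, and let $S$ attain (5).

Let $a_x=g\,p(1|x)$, which is an integer. Let $\bar a_v$ be its mean over $v$, and let $a_v$ be an integer nearest to $\bar a_v$. For every integer $z$, we have $|z-a_v|\le2|z-\bar a_v|$. Hence Lemma 5.1 and (1) give

$$
\sum_{x\in v}(a_x-a_v)^2\le6i\gamma^2|v| \tag{8}
$$

for $v=t$ and for every leaf $v$ of $S$.

For each leaf, put $\delta_v=a_v-a_t$ and $r_v=\sum_{x\in v}(a_x-a_v)$. By (8) and integrality, $|r_v|\le6i\gamma^2|v|$. Also $|r_v|\le|v|/2$. Thus $|r_v|\le\mu|v|$, where $\mu=\min\{1,6i\gamma^2\}$. Moreover, $|\delta_v|\le2|\bar a_v-a_t|$, so convexity and (8) give

$$
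\sum_v|v|\delta_v^2\le24i\gamma^2|t|.
$$

The value $\lambda(t)$ is determined by $a_t$, which has at most $g+1$ values, and by the multiset of triples $(|v|,\delta_v,r_v)$.

Put $\Gamma=\max\{1,\sqrt i\,\gamma\}$. As types, take the integer triples $(u,\delta,r)$ in which $u$ is a power of four and $|r|\le\mu u$. Give such a triple the weight $u(1+\delta^2/\Gamma^2)$. Our multiset has total weight at most $25s$, and

$$
F(W)\le\sum_{u\le W}3\Gamma\sqrt{W/u}\,(1+2\mu u)\le C\Gamma(\sqrt W+\mu W)\le C(\sqrt W+i\kappa W).
$$

The last step uses $\mu\Gamma\le6i\kappa$, and the fact that $\mu=1$ whenever $\Gamma>1$.

With $\theta=MiL$, the bound (6) is at most

$$
\frac{25\ell}{M}+\frac{C}{\sqrt\theta}+\frac{Ci\kappa e^{-\theta/2}}{\theta}.
$$

The second term is at most $C\ell/\sqrt M$, because $L\ge1/(2\ell^2)$. The third is at most $C\ell/M$, because

$$
\kappa e^{-\theta/2}\le\kappa e^{-L}=\ell(1-e^{-L})\le\ell L.
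$$

For large $M$, the sum is at most $(\ell\ln2)/3$. ∎

## Appendix C. Proof of Lemma 6.2

We use the following *interleaved order* on the descendants of a node at a fixed level. Read the path to a descendant as a number in base four, with the first step as the least significant digit. The descendants below any node $i$ levels down then form a residue class modulo $4^i$.

Put $z=4u$, and let $v_0$ be the driver. All packets have the same mean, so $\Delta=0$ at every node of the block strictly above the packets. A packet of index $j$ has $\Delta=\Delta_0+\phi(j)$, where $\Delta_0+R(v_0)=G$. Define

$$
f(\lambda)=z-\lambda\Delta_0+Q(v_0;\lambda).
$$

Within the driver, expanding only the proper ancestors of the distinguished subnode gives $A\le4u/3$ and $B=R(v_0)$. Together with (3), this yields

$$
z-\lambda G\le f(\lambda)\le2z-\lambda G.
$$

Let $\bar\phi$ be the average of the $\phi(j_i)$. By continuity, there is $\lambda^*>0$ with

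$$
dz+f(\lambda^*)=\lambda^*\bar\phi. \tag{9}
$$

It satisfies $(d+1)z\le\lambda^*(G+\bar\phi)\le(d+2)z$. Conditions 1 and 2 give $\phi(j)\le G/3$ and

$$
3\Lambda\le3du/G\le\lambda^*\le12du/G\le192\Lambda.
$$

By condition 3, the data tiles have Q-value zero at $\lambda^*$. The $i$th packet therefore has Q-value $\min\{0,y_i\}$, where $y_i=f(\lambda^*)-\lambda^*\phi(j_i)$. The numbers $y_i$ have mean $-dz$ and range at most $\lambda^*G/3\le dz$.

Sort the packets by $y_i$ and place them in interleaved order. In a sorted list, the sums over two residue classes of equal size differ by at most the range. Hence a node $v$ lying $r$ levels above the packets, with $0\le r<d$, satisfies

$$
r4^rz+\sum_{i\in v}y_i\le z\big(d-4^r(d-r)\big)\le0.
$$

The last inequality follows from $4^r(d-r)\ge(r+1)(d-r)\ge d$. By induction in (4), the left side equals $Q(v;\lambda^*)$.

At the root $t$ of the block, the second argument of the minimum in (4) is $d4^dz+\sum_iy_i=0$. Thus $Q(t;\lambda^*)=0$, and a nontrivial tree attains this value. It follows that $\lambda(t)=\lambda^*$.

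Since $f$ does not depend on the indices, (9) recovers $\bar\phi$ from $\lambda(t)$. ∎

## Appendix D. Proof of Lemma 6.3

Let $\sigma_1$ be the minority intensity and $\sigma_0$ the majority intensity. Place the minority cells in the first $k$ positions of the interleaved order. The number of minority cells in each subnode $v'$ then differs from $k|v'|/u$ by less than one.

Write $R=R(v)=kD_1+(u-k)D_0$, where $D_i=D(\sigma_i\|\rho_v)$. Then $D_1\le R/k$ and $D_0\le2R/u$. If $k<16$, the bound $\lambda(v)\ge u/R$ suffices. Otherwise, put $r=\lfloor\log_{16}k\rfloor\ge1$.

If $v'$ has at least its share of minority cells, then $\rho_{v'}=(1-\xi)\rho_v+\xi\sigma_1$ with $0\le\xi\le2/|v'|$. If it has fewer, the same holds with $\sigma_0$ in place of $\sigma_1$ and $\xi\le u/(k|v'|)$. In either case, convexity gives

$$
|v'|D(\rho_{v'}\|\rho_v)\le2R/k.
$$

Let $S$ be a nontrivial tree rooted at $v$, and measure depths from $v$. It has at most $4^r$ leaves of depth at most $r$. Since $A(S)\ge u$, these leaves contribute to $B(S)$ at most

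$$
2R4^r/k\le2R/r\le2RA(S)/(ru).
$$

The other leaves partition the interior nodes $v'$ of $S$ at depth $r$. These nodes have total size at most $A(S)/r$, and each contains at most twice its share of either intensity. By convexity, the leaves inside $v'$ contribute at most $\sum_{x\in v'}D(\rho_x\|\rho_v)\le2R|v'|/u$.

Altogether $B(S)\le4RA(S)/(ru)$. Hence $\lambda(v)\ge ru/(4R)$. ∎

## Appendix E. Proof of Lemma 6.4

Define the integer

$$
\Pi_j=(a+j)^{a+j}(a-j)^{a-j}(a'+j)^{a'+j}(a'-j)^{a'-j}.
$$

The difference $g\phi(j)-\ln\Pi_j$ does not depend on $j$. It therefore suffices to find $J$ such that the numbers $\ln\Pi_j$, $j\in J$, are linearly independent over $\mathbb Q$.

Let $J_0$ consist of the indices $j$ for which $a'+j$ has a prime factor $p_j>2w$. We bound $|J_0|$ by the deletion argument of Erdős [12].

For each prime $p\le2w$, delete a term $a'+j_p$ of $a'+1,\dots,a'+w$ in which $p$ has the highest exponent. The exponent of $p$ in a remaining term $a'+j$ is at most its exponent in $j-j_p$. Its exponent in the product of the remaining terms is thus at most its exponent in $(j_p-1)!\,(w-j_p)!$, which divides $w!$.

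Consequently, the product of the remaining terms with $j\notin J_0$ divides $w!$. There are at most $w\ln w/\ln a'$ such terms. With $y=\ln(a'/w)$, we obtain

$$
|J_0|\ge\frac{wy}{y+\ln w}-\pi(2w)\ge\frac w4\min\Big\{1,\frac y{\ln w}\Big\}.
$$

The second inequality follows from (2) when $y$ and $w$ are large.

A prime greater than $2w$ divides at most one integer in each of $[a-w,a+w]$ and $[a'-w,a'+w]$. Hence $p_j$ divides $\Pi_j$ and at most one other $\Pi_{j'}$.

Select indices from $J_0$ one at a time. After selecting $j$, discard that other index $j'$ if it is still available. At least half of $J_0$ is selected, and each $p_j$ divides no product selected later. The matrix of exponents of these primes is triangular with nonzero diagonal, which proves independence. ∎

## Appendix F. Proof of Proposition 6.5

In both parts, $M$ is a large absolute constant and $\ell$ is large in terms of $M$. The constants $c,C$ do not depend on $M$. We verify the three conditions of Lemma 6.2 and then count multisets using Lemma 6.4.

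### *Part (i)*

Take $g=1$. Let $m=4^d$ be the least power of four that is at least $\ell$, so that $\frac12\ln\ell\le d\le\ln\ell$. Let $u$ be the least power of four that is at least $M^2\ell\Lambda$. The block size $4mu$ is at most $64M^2\ell^2\Lambda$.

Define $0<\mu\le\nu<1/2$ by

$$
h(\mu)=\frac d{M\Lambda},\qquad h(\nu)=\frac d{4\Lambda},
$$

and put $a=w=\lfloor\mu u\rfloor$. By (1), $\mu\ge1/(4M\Lambda)$, so $w\ge\ell$. Moreover, $h(\mu)\le1/M$, so $\mu$ is small when $M$ is large.

*Condition 1.* The constant tile has intensity zero. The driver has intensity one on a subnode of size $b$ and zero elsewhere, where $b$ is the largest power of four not exceeding $\nu u$. The mean intensity of a packet is at most $\nu$. By concavity,

$$
\frac{du}{16\Lambda}\le uh(\nu/4)\le uh(b/u)\le G\le4uh(\nu)=\frac{du}\Lambda.
$$

*Condition 2.* We have $\phi(j)\le2uh(\mu)=2du/(M\Lambda)$, which suffices for $M\ge96$.

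*Condition 3.* A data tile $v$ has $k\le2\mu u$ cells of intensity one. If $k=0$, its critical value is infinite. Otherwise, Lemma 6.3 arranges it so that $\lambda(v)\ge c\ln(ek)/h(k/u)$.

If $k\ge\sqrt\ell$, then $\ln(ek)\ge d/2$ and $h(k/u)\le2h(\mu)$, so $\lambda(v)\ge cM\Lambda$. If $k<\sqrt\ell$, then (1) gives $\lambda(v)\ge cu/(\sqrt\ell\ln(eu))$. Both bounds exceed $192\Lambda$.

*Counting.* We have $a'/w\ge1/(2\mu)$ and $\ln u\le3\ln\ell$. Lemma 6.4 and (1) give

$$
|J|\ge\frac{c\mu u\ln(e/\mu)}{\ln\ell}\ge\frac{cuh(\mu)}{\ln\ell}\ge cM\ell\ge4m.
$$

There are thus at least $4^m\ge4^\ell$ multisets, and Lemmas 6.2 and 6.4 give the required blocks.

### *Part (ii)*

Take $\Lambda=\ell$ and put $\omega=\ln(e+\kappa/\ell)$. Let $m=4^d$ be the least power of four that is at least $\max\{4,6\ell/\omega\}$. Then $m\le24\ell$ and $d\le\ln\ell$. Define

$$
\tilde\gamma=g\sqrt{d/\ell},\qquad \tilde\kappa=\min\{\tilde\gamma,\tilde\gamma^2\}.
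$$

If $g\le\ell^4$, then $d\ge c\ln\ell$, and so $\tilde\kappa\ge c\kappa$. If $g>\ell^4$, then $\tilde\kappa\ge\ell\sqrt g$ and $e^\omega\le g$. In both cases,

$$
\max\{\ell,\tilde\kappa\}\ge c\ell e^{\omega/2},\qquad \max\{1,\ell/\tilde\kappa\}\le C\max\{1,\ell/\kappa\}. \tag{10}
$$

Put $w=\lceil M\max\{\ell,\tilde\kappa\}\rceil$. Let $u$ be the least power of four that is at least $Mw/\tilde\kappa$, and put $a=\lfloor g/2\rfloor u$. Then $\sigma\in[1/3,1/2]$ and

$$
w/U\le\sqrt{d/\ell}\,/M. \tag{11}
$$

In particular, $w\le a$. By (10), the block size satisfies

$$
4mu\le CM^2\max\{1,\ell/\omega\}\max\{1,\ell/\kappa\}\le CM^2\max\{1,\ell/L\}.
$$

The last step uses $L\le\kappa/\ell$ when $\kappa\le\ell$, and $L\le\omega$ otherwise.

*Condition 1.* The constant tile has intensity $\sigma$. The driver has intensity $\sigma+\delta/g$ on a subnode of size $b$, and intensity $\sigma$ elsewhere. We choose $b\delta^2$ to be the largest power of four not exceeding $\tilde\gamma^2u/6$; it exists because $\tilde\gamma^2u\ge Mw$. If this power is at most $u$, take $\delta=1$. Otherwise take $b=u$, so that $\delta$ is a power of two.

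Since $\delta\le\max\{1,\tilde\gamma\}\le g/2$, the intensities are admissible. By (1) and (3),

$$
\frac{du}{16\ell}\le\frac{3b\delta^2}{2g^2}\le G\le\frac{6b\delta^2}{g^2}\le\frac{du}\ell.
$$

*Condition 2.* By (1) and (11),

$$
\phi(j)=u\,[D(\sigma+j/U\|\sigma)+D(\sigma-j/U\|\sigma)]\le\frac{12du}{M^2\ell},
$$

which suffices for $M\ge24$.

*Condition 3.* Form each data tile $v$ from the two multiples of $1/g$ adjacent to its mean. Its number $k$ of minority cells is the distance from $j$ to the nearest multiple of $u$, so $k\le w$. If $k=0$, the tile is constant.

Otherwise, the majority intensity is within $2w/U$ of $\sigma$, and so lies in $[1/4,3/4]$. Then (1) and (3) give $R(v)\le6k/g^2$. The function $\ln(ek)/k$ is decreasing for $k\ge1$, so Lemma 6.3 yields

$$
\lambda(v)\ge\frac{cg^2u\ln(ew)}w\ge\frac{cMg^2d}{\tilde\gamma^2}=cM\ell\ge192\ell.
$$

*Counting.* By (11), $a'/w\ge\ell^{1/3}$. Since $w\ge\ell$ and $\sqrt w/\ln w$ is increasing in this range, Lemma 6.4 and (10) give

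$$
|J|\ge\frac{w\ln\ell}{24\ln w}\ge\frac{\sqrt{\ell w}}{24}\ge c\sqrt M\,\ell e^{\omega/4}\ge me^{\omega/4}.
$$

There are thus at least $e^{m\omega/4}\ge e^{3\ell/2}>4^\ell$ multisets. Lemmas 6.2 and 6.4 complete the proof. ∎
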